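# Random Reshuffling of Best Approximation Mappings and the Block-wise Circumcentered–Reflection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise circumcentered–reflection method composes best approximation mappings, which are inexact projectors that may be nonlinear and discontinuous. We determine the worst-case rate for $m$ such mappings with constant $r$ when every sweep uses a new random permutation. Suppose that the squared distances to the $m$ sets add up to at least $\lambda$ times the squared distance to their intersection. Then a sweep multiplies the mean squared error by at most $\exp\big(-c(1-r^2)(\min\{1,\lambda\}+\lambda^2/m)\big)$, where $c>0$ is absolute. For $m\ge2$ and $r\ge1/2$, this exponent is optimal up to an absolute factor over all best approximation mappings and all dimensions. Thus reshuffling keeps the guarantee of independent sampling, up to a constant, when $\lambda\le1$, but can be slower by a factor of order $\sqrt m$ when $\lambda=\sqrt m$. The upper bound extends to closed convex sets in Hilbert space and mappings satisfying a quantitative Fejér inequality. We apply these estimates to circumcenters of fixed and random blocks, and to subgradient methods.

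## 1 Introduction

Let $U_1,\dots,U_m$ be closed convex subsets of a real Hilbert space $\mathcal H$, with nonempty intersection $S$. We seek a point of $S$ and, when the sets are affine, the projection $P_S(z)$ of a given point $z$. The conditioning of the problem is measured by a number $\lambda\in(0,m]$ such that

$$
\sum_{i=1}^m \operatorname{dist}^2(z,U_i)\ \ge\ \lambda\operatorname{dist}^2(z,S)\qquad\text{for all }z\in\mathcal H. \tag{1}
$$

Such a number exists for affine subspaces of $\mathbb R^n$. For a linear system with unit rows, the best $\lambda$ is the square of the smallest nonzero singular value. It is at most $1$ if the rows are independent.

For affine subspaces, Behling, Bello-Cruz and Santos [4] introduced the block-wise circumcentered–reflection method (Bw-CRM). It splits the list of sets into blocks and takes one circumcenter step per block. Their analysis rests on the notion of a *best approximation mapping* (BAM), studied further in [2], and on the theorem that a composition of BAMs is a BAM. Their bound on the progress of a sweep loses at least a factor of two with each additional block. They also found experimentally that Bw-CRM can be about as slow as the method of alternating projections (MAP), and they proposed studying random orders of the subspaces or of the blocks. A sharp rate has since been obtained for two subspaces, with the starting point on one of them [5].

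Independent sampling is easy to analyze. Suppose that each set has a BAM with constant $r$, and put $\delta=1-r^2$. By the argument of Strohmer and Vershynin [15] (see also [13]), $m$ independent uniform steps multiply the mean squared distance to $S$ by at most

$$
(1-\delta\lambda/m)^m\le e^{-\delta\lambda}. \tag{2}
$$

A sweep of Bw-CRM, however, uses every set exactly once. Shuffling the list once does not suffice, since cyclic projections can be slower than independent ones by a factor of order $m^2$ on a system that is invariant under permutations [16]. We therefore study *random reshuffling*, which draws a new permutation for every sweep. The proof of (2) then fails, because the unvisited sets need not satisfy (1) with any positive constant. For a nonsingular square system this happens after the first step.

Earlier analyses of reshuffling use more structure than a BAM has. For projections onto hyperplanes with relaxation $\omega$, Oswald and Zhou [14] obtained the factor $1-\omega(2-\omega)\lambda/(1+\omega\lambda_{\max})^2$. Here $\lambda_{\max}$ is the largest eigenvalue of the Gram matrix, which can be of order $m$. Stability arguments, which compare runs on nearby permutations, apply to nonexpansive steps [8, 12]. For smooth convex losses, a class containing squared distance functions, Liu [10] showed that reshuffling dominates independent sampling.

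Circumcenter operators need not even be continuous [1, Example 4.19]. Moreover, Koren, Livni, Mansour and Sherman [9] showed that reshuffling can be worse than independent sampling for discontinuous subgradient steps.

We prove the following.

- For reshuffled BAMs, (2) holds with $\lambda$ replaced by $\Lambda/58$, where
$$\Lambda:=\min\{1,\lambda\}+\lambda^2/m .$$
For $m\ge 2$ and $r\ge1/2$, this is optimal up to an absolute factor (Theorem 2). The examples showing optimality are not circumcenter operators.
- The upper bound holds for closed convex sets and all mappings satisfying inequality (3) below. It requires no continuity and does not depend on the dimension. Theorem 1 gives a version for random blocks and general error bounds.
- For Bw-CRM with $p$ random blocks of equal size, there is also a bound involving no BAM constants. It loses a factor $p^{1/3}$ when $\lambda\le p^{-1/3}$ (Theorem 3).

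The proof applies (1) to the *mean* of the iterates. This point is deterministic, so it cannot be adapted to the visited sets. By convexity, its residual is bounded by the residual that the method encounters plus a multiple of the standard deviation of the iterate. In turn, the Fejér property bounds the growth of the variance by the product of these two residuals. Together, the two estimates control both quantities over half a sweep.

Section 2 collects the tools. Section 3 treats general reshuffled compositions, and Section 4 treats Bw-CRM. Section 5 illustrates the argument on subgradient methods, and Section 6 lists remaining questions.

## 2 Preliminary and auxiliary results

We first recall the class of mappings introduced in [4].

**Definition 1 (best approximation mapping).** Let $V$ be a closed affine subspace. A mapping $G:\mathcal H\to\mathcal H$ is a *$V$-BAM with constant* $r\in[0,1)$ if, for all $z$,

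$$P_V(Gz)=P_V(z)\quad\text{and}\quad\|Gz-P_V(z)\|\le r\|z-P_V(z)\|.$$

For convex sets we use the following property.

**Definition 2 ($\delta$-Fejér mapping).** Let $V$ be nonempty, closed and convex, and let $\delta\in(0,1]$. A mapping $G$ is *$\delta$-Fejér for $V$* if

$$
\|Gz-c\|^2\le\|z-c\|^2-\delta\operatorname{dist}^2(z,V)\qquad\text{for all }z\in\mathcal H,\ c\in V. \tag{3}
$$

Relaxed projectors satisfy (3) with $\delta=\omega(2-\omega)$. So do, for a suitable $\delta$, the linearly regular, strongly quasi-nonexpansive operators considered in [7].

**Proposition 1.**

(i) *If $V$ is affine, then $G$ is a $V$-BAM with constant $r$ if and only if it is $(1-r^2)$-Fejér for $V$.*

(ii) *If $G$ is $\delta$-Fejér for $V$ and $h=\operatorname{dist}(\cdot,V)$, then*

$$
\|Gz-w\|^2\le\|z-w\|^2-\delta h(z)^2+4h(z)h(w)\qquad\text{for all }z,w\in\mathcal H. \tag{4}
$$

*Proof.* (i) For a BAM and $c\in V$, Pythagoras' theorem gives

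$$\|Gz-c\|^2-\|z-c\|^2=\|Gz-P_Vz\|^2-\|z-P_Vz\|^2,$$

and (3) follows. Conversely, under (3) the left side is an affine function of $c\in V$ that is bounded above, hence constant. Thus $Gz-z$ is orthogonal to $V-V$, which means $P_VGz=P_Vz$. Taking $c=P_Vz$ in (3) gives the contraction.

(ii) Taking $c=P_Vz$ in (3) shows that $\|Gz-z\|\le2h(z)$. Now take $c=P_Vw$ in the identity

$$
\|Gz-w\|^2-\|z-w\|^2=\|Gz-c\|^2-\|z-c\|^2+2\langle Gz-z,c-w\rangle ,
$$

and use (3) and the Cauchy–Schwarz inequality. ∎

We now describe the sampling. Let $m=pq$, which can be arranged for any block size $q$ by appending copies of $\mathcal H$ to the list of sets. Cut a uniformly random permutation $\sigma$ of $\{1,\dots,m\}$ into consecutive ordered blocks $B_1,\dots,B_p$ of length $q$. The case $q=1$ is ordinary reshuffling.

For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For a real random variable $\xi$, write $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$. Put

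$$
\gamma_0:=0,\qquad \gamma_t:=\sqrt{\frac{t}{(p-t)(p-1)}}\quad(1\le t<p).
$$

If $2\le T\le\lceil p/2\rceil$ and $t<T$, then $p-t\ge T$ and $p-1\ge2(T-1)$. Consequently,

$$
\sum_{t<T}\gamma_t^2\le\frac14\qquad\text{for }1\le T\le\lceil p/2\rceil. \tag{5}
$$

The next lemma is a standard consequence of the spectrum of the Johnson graph. The vertices of this connected graph are the $j$-subsets of $\{1,\dots,m\}$, and two of them are adjacent if they differ by one exchange. Its Laplacian $\mathcal L_j$ has eigenvalues $l(m+1-l)$ for $0\le l\le\min\{j,m-j\}$ [6, Section 9.1]. For $0<j<m$, the smallest positive eigenvalue is therefore $m$.

**Lemma 1 (dependence on the next block).** *Let $0\le t<p$, and let $X$ be an $\mathcal H$-valued function of $B_1,\dots,B_t$. Then*

$$\operatorname{Var}\mathbb E[X\mid B_{t+1}]\le\gamma_t^2\operatorname{Var}X .$$

*Proof.* We may assume that $t\ge1$ and $\mathbb EX=0$. By symmetry, we may replace $B_{t+1}$ with $B_p$. For $tq\le j\le m-q$, let

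$$X_j=\mathbb E[X\mid\sigma(j+1),\dots,\sigma(m)].$$

This depends only on the set $\{\sigma(1),\dots,\sigma(j)\}$, so we regard it as a function on $j$-subsets. It has mean zero, and $X_{j+1}(A)$ is the average of $X_j$ over the $j$-subsets of $A$.

Hence $\mathbb E\|X_{j+1}\|^2=\mathbb E\langle X_j,WX_j\rangle$, where $W$ is the transition operator that adds a uniform new element and then deletes a uniform element. Since $W=\mathrm{Id}-\mathcal L_j/((j+1)(m-j))$, the spectral gap, applied in each coordinate, gives

$$
\mathbb E\|X_{j+1}\|^2\le\Big(1-\frac m{(j+1)(m-j)}\Big)\mathbb E\|X_j\|^2=\frac j{j+1}\cdot\frac{m-j-1}{m-j}\,\mathbb E\|X_j\|^2 .
$$

The product of these factors over $tq\le j<m-q$ is $\frac{tq}{m-q}\cdot\frac q{m-tq}=\gamma_t^2$. Finally, $X_{m-q}=\mathbb E[X\mid B_p]$ and $\mathbb E\|X_{tq}\|^2\le\mathbb E\|X\|^2$. ∎

**Lemma 2 (passing to the mean).** *Let $X$ be as in Lemma 1 and put $B=B_{t+1}$. Assign to each ordered block $\beta$ a deterministic, convex, $1$-Lipschitz function $h_\beta:\mathcal H\to\mathbb R$. Then*

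$$
\mathbb E\,h_B(\mathbb EX)\le\mathbb E\,h_B(X)+\gamma_t\sqrt{\operatorname{Var}X}. \tag{6}
$$

*If these functions are nonnegative, then also*

$$
\|h_B(\mathbb EX)\|_2\le\|h_B(X)\|_2+\gamma_t\sqrt{\operatorname{Var}X}. \tag{7}
$$

*Proof.* The Lipschitz property and Jensen's inequality give

$$
h_B(\mathbb EX)\le\mathbb E[h_B(X)\mid B]+\big\|\mathbb E[X\mid B]-\mathbb EX\big\| .
$$

Take expectations for (6), take $L^2$ norms for (7), and apply Lemma 1. ∎

## 3 Reshuffled compositions of best approximation mappings

For a block $B$, let $S_B=\bigcap_{i\in B}U_i$. Define

$$f(w):=\mathbb E\operatorname{dist}^2(w,S_{B_1}).$$

**Definition 3 (reshuffled sweep).** A *reshuffled $\delta$-Fejér sweep* starts at a deterministic point $z_0$. For $0\le t<p$, it obtains $z_{t+1}$ by applying to $z_t$ a mapping that is $\delta$-Fejér for $S_{B_{t+1}}$. This mapping may depend in any way on $B_1,\dots,B_{t+1}$.

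Successive sweeps use independent permutations, and $z^K$ denotes the point reached from $z^0$ after $K$ sweeps. Estimates for one sweep are iterated by conditioning on the earlier sweeps. Within a sweep we write

$$\bar z_t=\mathbb Ez_t,\qquad v_t=\sqrt{\operatorname{Var}z_t}.$$

When the sets are affine, every step preserves $P_S$, so $\operatorname{dist}(z^K,S)=\|z^K-P_S(z^0)\|$.

### 3.1 Linear convergence under reshuffling

The following lemma is the central estimate.

**Lemma 3 (the mean trajectory).** *Consider a reshuffled $\delta$-Fejér sweep. Let $1\le T\le\lceil p/2\rceil$ and*

$$R:=\sum_{t<T}\mathbb E\operatorname{dist}^2(z_t,S_{B_{t+1}}).$$

*Then*

$$\max_{t\le T}v_t^2\le11R\qquad\text{and}\qquad\sum_{t<T}f(\bar z_t)\le7R .$$

*Proof.* Put $a_t=\|\operatorname{dist}(z_t,S_{B_{t+1}})\|_2$ and $b_t=\|\operatorname{dist}(\bar z_t,S_{B_{t+1}})\|_2$. Since $\bar z_t$ is deterministic and $B_{t+1}$ has the law of $B_1$, we have $b_t^2=f(\bar z_t)$. Distance functions of convex sets are convex and $1$-Lipschitz, so (7) gives

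$$
b_t\le a_t+\gamma_tv_t. \tag{8}
$$

Next, apply (4) with $w=\bar z_t$, take expectations, and use the Cauchy–Schwarz inequality and (8):

$$
v_{t+1}^2\le\mathbb E\|z_{t+1}-\bar z_t\|^2\le v_t^2+4a_tb_t\le v_t^2+4a_t^2+4\gamma_ta_tv_t .
$$

Let $v=\max_{t\le T}v_t$. Since $v_0=0$ and $\sum_{t<T}a_t^2=R$, summation and (5) yield

$$v^2\le4R+2v\sqrt R .$$

Thus $v\le(1+\sqrt5)\sqrt R\le\sqrt{11R}$. Using (8) and (5) once more,

$$
\Big(\sum_{t<T}b_t^2\Big)^{1/2}\le\sqrt R+\frac v2\le\frac{3+\sqrt5}2\sqrt R\le\sqrt{7R}.\qquad∎
$$

**Theorem 1 (progress of a reshuffled sweep).** *Consider a reshuffled $\delta$-Fejér sweep and put $d=\operatorname{dist}(z_0,S)$. Let $\psi\ge0$ be a lower bound for $f$ on*

$$\{w:\ \|w-P_Sz_0\|\le d,\ \operatorname{dist}(w,S)\ge d/2\}.$$

*Then, for $1\le T\le\lceil p/2\rceil$,*

$$
d^2-\mathbb E\operatorname{dist}^2(z_T,S)\ \ge\ \delta\min\Big\{\frac{d^2}{50},\frac{T\psi}7\Big\}. \tag{9}
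$$

*In particular, if $pf(w)\ge\lambda_q\operatorname{dist}^2(w,S)$ for some $\lambda_q>0$ and all $w$, then*

$$
\mathbb E\operatorname{dist}^2(z_p,S)\le\Big(1-\frac{\delta\min\{1,\lambda_q\}}{56}\Big)d^2. \tag{10}
$$

*Proof.* Taking $w=P_Sz_t$ in (4) gives

$$
\operatorname{dist}^2(z_{t+1},S)\le\operatorname{dist}^2(z_t,S)-\delta\operatorname{dist}^2(z_t,S_{B_{t+1}}). \tag{11}
$$

Hence the left side $\Delta$ of (9) satisfies $\Delta\ge\delta R$. We may assume that $\Delta<\delta d^2/50$. Then $R\le d^2/50$, and $\mathbb E\operatorname{dist}^2(z_t,S)\ge49d^2/50$ for $t<T$. By Lemma 3,

$$
\operatorname{dist}(\bar z_t,S)\ge\|\operatorname{dist}(z_t,S)\|_2-v_t\ge\frac{7-\sqrt{11}}{\sqrt{50}}\,d\ge\frac d2 .
$$

By (4) with $w=P_Sz_0$, all iterates lie in the closed ball of radius $d$ around $P_Sz_0$, and so do their means. Therefore $f(\bar z_t)\ge\psi$ for $t<T$. Lemma 3 now gives $T\psi\le7R\le7\Delta/\delta$, which proves (9).

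For (10), take $T=\lceil p/2\rceil$ and $\psi=\lambda_qd^2/(4p)$. By (11), the remaining steps do not increase the distance to $S$. ∎

For $q=1$, the hypothesis of (10) is exactly (1), with $\lambda_1=\lambda$. Estimate (9) can also be used with nonlinear error bounds, such as Hölder bounds.

### 3.2 The optimal rate and comparison with independent sampling

Unlike (2), estimate (10) stops improving when $\lambda$ exceeds $1$. The next theorem shows that, up to a constant in the exponent, this is unavoidable until $\lambda$ reaches $\sqrt m$.

**Theorem 2 (optimal rate for reshuffled BAMs).** *Let $q=1$, $0<\lambda\le m$ and $\Lambda=\min\{1,\lambda\}+\lambda^2/m$.*

(i) *If (1) holds, then reshuffled $\delta$-Fejér sweeps satisfy*

$$\mathbb E\operatorname{dist}^2(z^K,S)\le e^{-\delta\Lambda K/58}\operatorname{dist}^2(z^0,S)\qquad\text{for all }K.$$

(ii) *Let $m\ge2$, $r\in[1/2,1)$ and $\delta=1-r^2$. There are linear subspaces $U_1,\dots,U_m$ of a Euclidean space satisfying (1), fixed $U_i$-BAMs $G_i$ with constant $r$, and a point $z^0\notin S$ such that*

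$$\mathbb E\operatorname{dist}^2(z^K,S)\ge\tfrac12e^{-4\delta\Lambda K}\operatorname{dist}^2(z^0,S)\qquad\text{for all }K.$$

*Proof.* (i) Every term on the left of (1) is at most $\operatorname{dist}^2(z,S)$. After $t<\lambda$ steps, the unvisited sets therefore contribute at least $(\lambda-t)\operatorname{dist}^2(z,S)$. By (11), one sweep multiplies the mean squared distance by at most

$$
\prod_{0\le t<\lambda}\Big(1-\delta\frac{\lambda-t}{m-t}\Big)\le e^{-\delta\lambda^2/(2m)} .
$$

Combine this with (10), using $\max\{a/56,b/2\}\ge(a+b)/58$ for $a,b\ge0$.

(ii) We use $\delta\le3/4$ and the inequality $1-x\ge e^{-2x}$ on $[0,3/4]$.

**Case 1: $\lambda\le1$.** Let $U_1,U_2\subset\mathbb R^2$ be lines through the origin at an angle $\theta\in(0,\pi/2]$ with $1-\cos\theta=\lambda$. Let the other sets be $\mathbb R^2$. Put $N_i=\mathrm{Id}-P_{U_i}$, $\omega=1-r$ and $G_i=\mathrm{Id}-\omega N_i$. The eigenvalues of $N_1+N_2$ are $1\pm\cos\theta$, so (1) holds with $S=\{0\}$.

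Let $z^0$ be a unit vector bisecting the angle $\theta$. Then $\|N_1z^0\|^2=\|N_2z^0\|^2=\lambda/2$. The mean sweep matrix $(G_1G_2+G_2G_1)/2$ commutes with the reflection across the bisector. Hence $z^0$ is an eigenvector, with eigenvalue

$$
\langle G_1z^0,G_2z^0\rangle\ge1-\omega\lambda-\omega^2\lambda/2\ge1-\delta\lambda ,
$$

where we used $\delta=\omega(2-\omega)$ and $\omega\le1/2$. It follows that

$$\mathbb E\|z^K\|^2\ge\|\mathbb Ez^K\|^2\ge e^{-4\delta\lambda K}\ge e^{-4\delta\Lambda K}.$$

**Case 2: $\lambda>1$.** We let the iterate record the visited indices, an idea in the spirit of the constructions in [9]. Put $\ell=\lceil\lambda\rceil$. Take a Euclidean space with an orthonormal basis consisting of vectors $e_A$, indexed by the $\ell$-subsets $A$ of $\{1,\dots,m\}$, and vectors $e'_V$, indexed by its proper subsets $V$. Define $U_i$ by

$$
U_i^\perp=\operatorname{span}\big(\{e_A:i\in A\}\cup\{e'_V:\text{all }V\}\big).
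$$

Every basis vector lies in at least $\ell$ of these spaces. Thus $S=\{0\}$ and (1) holds.

For $z=\alpha e_A+\beta e'_V$ with $\alpha,\beta>0$ and $i\notin V$, set

$$
G_iz=\begin{cases}\alpha e_A+r\beta e'_{V'},&i\notin A,\\[2pt] r\alpha e_{A'}+r\beta e'_{V'},&i\in A.\end{cases}
$$

The sets $V'$ and $A'$ are chosen as follows.

- Put $V'=V\cup\{i\}$, unless this is the whole index set, in which case $V'=\varnothing$.
- If $|V|+1<\ell$, put $A'=A$. Otherwise let $A'$ consist of $i$ and the $\ell-1$ smallest elements of $V$.

At all other points put $G_i=P_{U_i}$. In every case $G_i$ preserves the component in $U_i$ and multiplies the norm of the orthogonal component by at most $r$. So $G_i$ is a $U_i$-BAM with constant $r$.

Start at $z^0=e_A+e'_\varnothing$ for any $A$. Each iterate has the form $\alpha e_A+\beta e'_V$, where $V$ is the set of indices already visited in the current sweep. Call a step a *hit* if its index belongs to the current $A$. Hits multiply $\alpha$ by $r$, and other steps leave it unchanged.

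During the first $\ell-1$ steps of a sweep, $A$ does not change, so these steps contain $\ell(\ell-1)/m$ hits on average. The first later hit replaces $A$ by a set of visited indices, and no further hit occurs in that sweep. The expected number of hits per sweep is therefore at most

$$1+\ell(\ell-1)/m\le1+2\lambda^2/m\le2\Lambda .$$

Jensen's inequality gives $\mathbb E\|z^K\|^2\ge(r^2)^{2\Lambda K}\ge e^{-4\delta\Lambda K}$. Since $\|z^0\|^2=2$, the proof is complete. ∎

For $\lambda\le1$, part (i) recovers the exponent in (2) up to an absolute factor. For $\lambda=\sqrt m$ we have $\Lambda=2$. On the example of Case 2, the exponent per $m$ steps is then at most $8\delta$ under reshuffling and at least $\delta\sqrt m$ under independent sampling. That example has dimension exponential in $m$.

## 4 The block-wise circumcentered–reflection method in random order

In this section, $U_1,\dots,U_m$ are affine subspaces of $\mathbb R^n$ except where stated otherwise. Write $R_i=2P_{U_i}-\mathrm{Id}$.

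**Definition 4 (circumcenter of a block).** For $B=(i_1,\dots,i_q)$ and $z\in\mathbb R^n$, put $x_0=z$ and $x_j=R_{i_j}x_{j-1}$. The *circumcenter* $C_B(z)$ is the point of $\operatorname{aff}\{x_0,\dots,x_q\}$ equidistant from $x_0,\dots,x_q$.

By [3, Lemmas 3.1 and 3.2], this point exists and is unique, and $C_B$ is an $S_B$-BAM. Every $s\in S_B$ is equidistant from the $x_j$, so its projection onto their affine hull is $C_B(z)$. Hence

$$
\|z-s\|^2-\|C_B(z)-s\|^2=\|z-C_B(z)\|^2\qquad(s\in S_B). \tag{12}
$$

The BAM constant of an ill-conditioned block can be close to $1$. To avoid these constants we use the following variant of Theorem 1, valid for any nonempty closed convex $S\subset\mathcal H$.

**Proposition 2.** *Let the functions $h_B$ be convex, nonnegative and $1$-Lipschitz, with*

$$p\,\mathbb E\,h_{B_1}(w)^2\ge\mu\operatorname{dist}^2(w,S)\quad\text{for all }w,\qquad 0<\mu\le p^{-1/3}.$$

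*Let each $z_t$ be a function of $B_1,\dots,B_t$. Suppose that the decreases $D_t=\operatorname{dist}^2(z_t,S)-\operatorname{dist}^2(z_{t+1},S)$ satisfy*

$$
D_t\ge\|z_{t+1}-z_t\|^2\quad\text{and}\quad\mathbb ED_t\ge\mathbb E\,h_{B_{t+1}}(z_t)^2\qquad(0\le t<p). \tag{13}
$$

*Then*

$$\mathbb E\operatorname{dist}^2(z_p,S)\le\Big(1-\frac{\mu}{24p^{1/3}}\Big)\operatorname{dist}^2(z_0,S).$$

*Proof.* Put $d=\operatorname{dist}(z_0,S)$ and $\Delta=\sum_{t<p}\mathbb ED_t$. We may assume that $\Delta\le\mu d^2/(2p^{1/3})$. There is an integer $t$ with $0\le t<p^{2/3}/2$ and $\mathbb ED_t\le2\Delta p^{-2/3}$. The first condition in (13) gives

$$\mathbb E\|z_t-z_0\|^2\le t\Delta\le d^2/4 .$$

Hence $v_t^2\le t\Delta$ and $\operatorname{dist}(\bar z_t,S)\ge d/2$. Since $\gamma_t^2\le4t/p^2$, we also have $\gamma_t^2v_t^2\le\Delta p^{-2/3}$. Now (7) and the second condition in (13) yield

$$
\frac{\mu d^2}{4p}\le2\,\mathbb ED_t+2\gamma_t^2v_t^2\le6\Delta p^{-2/3}.\qquad∎
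$$

**Theorem 3 (reshuffled Bw-CRM).** *In each case below, one sweep of Bw-CRM multiplies the mean squared distance to $P_S(z^0)$ by at most the stated factor.*

(i) *Fix $p$ blocks of any sizes and visit them in random order. Suppose that their circumcenter operators have BAM constant $r$ and that their $p$ intersections satisfy (1) with constant $\lambda'\le p$. The factor is*

$$\exp\Big(-\frac{1-r^2}{58}\Big(\min\{1,\lambda'\}+\frac{\lambda'^2}{p}\Big)\Big).$$

(ii) *Shuffle the $m=pq$ subspaces and then cut the list into $p$ blocks of size $q$. If all ordered blocks of this size have BAM constant $r$, and $\lambda_q$ is as in Theorem 1, the factor is*

$$1-(1-r^2)\min\{1,\lambda_q\}/56 .$$

*Under (1), one may take $\lambda_q=\min\{p,\lambda\}/56$.*

(iii) *For the scheme in (ii), assuming only (1), the factor is*

$$1-c\,p^{-1/3}\min\{\lambda,p^{-1/3}\},$$

*where $c>0$ is absolute.*

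*Proof.* By Proposition 1, part (i) is Theorem 2(i) applied to the block intersections, and the factor in (ii) is (10).

For the rest, translate so that $0\in S$. For $B=(i_1,\dots,i_q)$ put

$$
\Pi_B=P_{U_{i_q}}\cdots P_{U_{i_1}},\qquad h_B(w)=\tfrac12\big(\|w\|^2-\|\Pi_Bw\|^2\big)^{1/2}.
$$

As $\Pi_B$ is linear with norm at most $1$, the function $h_B$ is a $1$-Lipschitz seminorm. Since $\Pi_B$ preserves both $P_S$ and $P_{S_B}$,

$$
4h_B(w)^2=\operatorname{dist}^2(w,S)-\operatorname{dist}^2(\Pi_Bw,S)\le\operatorname{dist}^2(w,S_B).
$$

Apply (9) to exact projections onto single sets, starting from $w$, with $T=\lceil q/2\rceil$ and $\psi=\lambda\operatorname{dist}^2(w,S)/(4m)$. This gives

$$
4p\,\mathbb E\,h_{B_1}(w)^2\ge\frac{\min\{p,\lambda\}}{56}\operatorname{dist}^2(w,S), \tag{14}
$$

and the last claim of (ii) follows.

For (iii) we verify (13). Circumcenter steps preserve $P_S$, so (12) gives $D_t=\|z_{t+1}-z_t\|^2$. This is the squared circumradius.

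Condition on $B_1,\dots,B_t$, and write $z=z_t$ and $B=B_{t+1}$. The points $x_j$ of Definition 4 lie on the circumsphere and have norm $\|z\|$. Therefore

$$
D_t\ge\tfrac14\|z-x_j\|^2=\tfrac12\langle z,z-x_j\rangle\qquad(0\le j\le q).
$$

Expanding $P_{U_i}=(\mathrm{Id}+R_i)/2$ expresses $\Pi_B$ as the average of the products of reflections along the $2^q$ subsequences of $B$. The subsequence in any fixed $j$ positions has the same conditional law as the first $j$ entries. Averaging the last inequality thus gives, with all expectations conditional,

$$
\mathbb ED_t\ge\tfrac12\mathbb E\langle z,z-\Pi_Bz\rangle\ge\tfrac14\mathbb E\big(\|z\|^2-\|\Pi_Bz\|^2\big)=\mathbb E\,h_B(z)^2 .
$$

This proves (13). By (14), Proposition 2 applies with $\mu=\min\{\lambda,p^{-1/3}\}/224$. ∎

For $p=1$, part (iii) concerns the original circumcentered–reflection method. With a fresh random order at each step, its factor is at most $1-c\min\{1,\lambda\}$, whatever the number and the dimensions of the subspaces.

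**Remark (the exponent $1/3$).** The exponent in Proposition 2 cannot be improved under its hypotheses. Let $p=m\ge64$, $\mathcal H=\mathbb R^m$ and $S=\{0\}$. Let $M$ act as multiplication by $\sqrt\mu$ on constant vectors and as the identity on their orthogonal complement. The functions $h_i(z)=|(Mz)_i|$ satisfy the hypotheses.

Keep each iterate on a line $\mathbb RM^{-1}\rho$, where $\rho$ is a probability vector, and note that $\|M^{-1}\rho\|^2\ge1/(m\mu)$. To pass from $\rho$ to $\rho'$ at index $i$, project $z$ onto the new line. Then shrink the result, if necessary, until the total decrease in squared norm is $h_i(z)^2$. This step satisfies (13), and its relative decrease is at most $m\mu(\|\rho-\rho'\|^2+\rho_i^2)$.

Keep $\rho$ uniform for the first $k=\lceil m^{2/3}\rceil$ steps. Over the next $k$ steps, move it linearly to the uniform distribution on the first $k$ visited indices, and then leave it fixed. The relative decrease over the sweep is at most

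$$m\mu\,(k^{-2}+2km^{-2})\le5\mu m^{-1/3}.$$

## 5 Illustrations with subgradient methods

Subgradient steps are another common source of discontinuous iterations. Throughout this section $q=1$.

### 5.1 Systems of convex inequalities

Let $U_i=\{g_i\le0\}$, where $g_i$ is convex and $1$-Lipschitz, and put $h_i=\max\{g_i,0\}$. Assume that $\sum_ih_i(w)^2\ge\lambda\operatorname{dist}^2(w,S)$ for all $w$. For any $u\in\partial g_i(z)$, the step $z^+=z-h_i(z)u$ satisfies

$$\|z^+-w\|^2\le\|z-w\|^2-h_i(z)^2+2h_i(z)h_i(w).$$

Thus (4) holds with $\delta=1$ and $h=h_i$. The proofs of Lemma 3 and Theorem 1 use only (4) and the fact that these functions are convex, nonnegative, $1$-Lipschitz and zero on $S$. A reshuffled sweep therefore has factor at most $1-\min\{1,\lambda\}/56$. No error bound for the individual inequalities is needed.

### 5.2 Minimizing a nonsmooth finite sum

Let $F=\frac1m\sum_if_i$, with each $f_i:\mathcal H\to\mathbb R$ convex and $L$-Lipschitz. Suppose that $x^*$ minimizes $F$ over a closed convex set $X$. Starting in $X$, use a constant step size $\eta>0$ and the reshuffled iteration

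$$z_{t+1}=P_X(z_t-\eta u_t),\qquad u_t\in\partial f_{\sigma(t+1)}(z_t).$$

**Proposition 3.** *Let $\hat z$ be the average of the $mK$ points at which subgradients are evaluated during $K$ sweeps, and let $D=\|z^0-x^*\|$. Then*

$$
\mathbb EF(\hat z)-F(x^*)\le\frac{D^2}{2\eta mK}+\eta L^2\Big(9+5\sqrt{m/K}\Big).
$$

*Proof.* Consider one sweep from a deterministic point. For $w\in X$ and $i=\sigma(t+1)$,

$$
\|z_{t+1}-w\|^2\le\|z_t-w\|^2-2\eta\big(f_i(z_t)-f_i(w)\big)+\eta^2L^2. \tag{15}
$$

By (6), $F(\bar z_t)\le\mathbb Ef_i(z_t)+L\gamma_tv_t$. Taking $w=\bar z_t$ in (15) therefore gives

$$v_{t+1}^2\le v_t^2+2\eta L\gamma_tv_t+\eta^2L^2 .$$

Since $\gamma_t\le(m-t)^{-1/2}$, we have $\sum_{t<m}\gamma_t\le2\sqrt m$. So $v=\max_{t\le m}v_t$ satisfies $v^2\le4\eta L\sqrt m\,v+\eta^2L^2m$, and hence $v\le(2+\sqrt5)\eta L\sqrt m$.

Let $y=\frac1m\sum_{t<m}z_t$, so that $\operatorname{Var}y\le v^2$. Taking $w=x^*$ in (15), summing and using convexity gives

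$$
F(\mathbb Ey)-F(x^*)\le\frac{\|z_0-x^*\|^2-\mathbb E\|z_m-x^*\|^2}{2\eta m}+\frac{\eta L^2}2+\frac{2Lv}{\sqrt m}.
$$

The last two terms add up to at most $9\eta L^2$.

Now let $y_k$ be the average over sweep $k$, and let $\bar y_k$ be its conditional mean given the earlier sweeps. By telescoping and convexity, the expected suboptimality of $\frac1K\sum_k\bar y_k$ is at most $D^2/(2\eta mK)+9\eta L^2$. The martingale differences $y_k-\bar y_k$ are orthogonal, so the expected distance from this point to $\hat z$ is at most $5\eta L\sqrt{m/K}$. The Lipschitz property completes the proof. ∎

Optimizing $\eta$ gives an error of order

$$LD\big((mK)^{-1/2}+m^{-1/4}K^{-3/4}\big).$$

For $K\ge m$, this is the usual order for independent sampling. For comparison, the upper bound of [9] has order $LDm^{-1/4}K^{-1/2}$, and [11] obtains that order, up to logarithms, for the last iterate.

## 6 Concluding remarks

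The defining properties of a best approximation mapping suffice for a sharp theory of random reshuffling. For $m\ge2$ and $r\ge1/2$, the worst-case exponent per sweep has order $(1-r^2)(\min\{1,\lambda\}+\lambda^2/m)$. This yields dimension-free guarantees for both randomizations of Bw-CRM proposed in [4], of the blocks and of the subspaces. These guarantees remove the penalty caused by a bad order, but not the dependence on $\lambda$. The numerical constants have not been optimized.

Two questions about circumcenters remain open. We do not know whether the slowdown in Theorem 2(ii) can be realized by circumcenter operators. Nor do we know whether the factor $p^{1/3}$ in Theorem 3(iii) is necessary. The remark in Section 4 shows that removing it would require properties beyond (13).

## References

1. Bauschke, H.H., Ouyang, H., Wang, X.: On circumcenter mappings induced by nonexpansive operators. arXiv:1811.11420 (2018)
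2. Bauschke, H.H., Ouyang, H., Wang, X.: Best approximation mappings in Hilbert spaces. arXiv:2006.02644 (2020)
3. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: On the linear convergence of the circumcentered-reflection method. Oper. Res. Lett. **46**, 159–162 (2018)
4. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: The block-wise circumcentered–reflection method. arXiv:1902.10866 (2019)
5. Bello-Cruz, Y.: On the sharp linear convergence rate of the circumcentered–reflection method on subspaces. arXiv:2606.07888 (2026)
6. Brouwer, A.E., Cohen, A.M., Neumaier, A.: Distance-Regular Graphs. Springer (1989)
7. Cegielski, A., Reich, S., Zalas, R.: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J. Optim. **28** (2018)
8. Evron, I., et al.: From continual learning to SGD and back: better rates for continual linear models. Preprint (2025)
9. Koren, T., Livni, R., Mansour, Y., Sherman, U.: Benign underfitting of stochastic gradient descent. In: Advances in Neural Information Processing Systems 35 (2022)
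10. Liu, Z.: Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005 (2026)
11. Liu, Z., Zhou, Z.: Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In: International Conference on Machine Learning (2025)
12. Nagaraj, D., Jain, P., Netrapalli, P.: SGD without replacement: sharper rates for general smooth convex functions. In: International Conference on Machine Learning (2019)
13. Nedić, A.: Random algorithms for convex minimization problems. Math. Program. **129** (2011)
14. Oswald, P., Zhou, W.: Random reordering in SOR-type methods. arXiv:1510.04727 (2015)
15. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**, 262–278 (2009)
16. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185** (2021)
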